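Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Saddle Points under Approximate Connectedness: A Linear Bound in the Vapnik Dimension

**Abstract.** Topological minimax theorems join any two strategies of a player by a connected set on which the player does no worse than at the worse of the two. We allow both players a loss ε on these sets. If the payoff has the usual semicontinuity and one strategy space is compact, the duality gap is at most 2γ + 12ε(d + d\*). Here d and d\* are the Vapnik dimensions, at scale γ, of the payoff and of its transpose. The bound follows from a purification theorem in which a player's own loss is multiplied by order log d and the opponent's loss by order d. Games on finite graphs show that the factor d in this purification theorem is optimal up to a constant. For payoffs that are Lipschitz functions of a fixed number of pairings between the unit balls of a Banach space and its dual, the gap tends to zero uniformly with ε if and only if the space has nontrivial type.

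**Key Words.** Two-person zero-sum games, approximate saddle points, minimax theorems, connectedness, Vapnik dimension.

## 1. Introduction

Consider the game in which one player chooses $x\in X$, the other chooses $y\in Y$, and the first receives the real number $f(x,y)$ from the second. For $\delta\ge0$, we call $(x^*,y^*)$ a $\delta$-saddle point if
$$f(x,y^*)\le f(x^*,y)+\delta,\qquad\text{for all }(x,y)\in X\times Y.$$
For $\delta=0$, this is a saddle point in the usual sense.

Von Neumann (Ref. 1) and Sion (Ref. 2) obtained saddle points from convexity, and Wu (Ref. 3) found that connectedness can take its place. His idea was developed in Refs. 4–7 and by Yu and Yuan (Ref. 8), whose note is our starting point; Ref. 9 is a survey. In its basic form, the hypothesis says that any $x_1,x_2\in X$ lie in a connected set on which
$$f(x,y)\ge\min\{f(x_1,y),f(x_2,y)\},\qquad\text{for all }y,$$
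and that the mirror condition holds in $Y$. Connected level sets have recently attracted attention in nonconvex optimization (Refs. 10–11). An arbitrarily small perturbation can destroy them, however, and connecting paths found numerically cross low barriers (Ref. 12).

In this note, we allow a barrier of height $\alpha$ in $X$ and of height $\beta$ in $Y$. Every bounded payoff on connected spaces has finite barriers, so the question is whether they control the duality gap. They do not control it by themselves, but they do so together with the Vapnik dimensions of the payoff. These can be small even when the strategy spaces are infinite dimensional.

Theorem 3.1 gives the upper bounds, under semicontinuity and, for the gap, compactness of $X$. If a mixed strategy secures a payoff with probability at least $1/2$, then a pure strategy secures that payoff up to $\gamma+O(\alpha\log(d+1)+\beta d)$, where $d$ is the dimension at scale $\gamma$. Thus, the costly barrier is the opponent's. The theory of approximately convex functions, whose errors are logarithmic in the dimension (Ref. 13), suggests that the term $\beta d$ is an artifact of the proof. Theorem 3.2 shows that it is of the right order, however small $\alpha>0$ may be. Corollary 3.2 determines the Banach spaces on which a natural class of nonlinear games is uniformly stable.

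## 2. Preliminaries

Let $X,Y$ be nonempty, and let $f:X\times Y\to\mathbb R$. Put
$$\underline v:=\sup_{x}\inf_{y}f(x,y),\qquad \bar v:=\inf_{y}\sup_{x}f(x,y),\qquad f^*(y,x):=-f(x,y).$$
A *lottery* is a probability measure with finite support. A lottery $\nu$ on $X$ *secures $c$ with even odds* against $Y_0\subset Y$ if
$$\nu\{x:f(x,y)\ge c\}\ge1/2,\qquad\text{for each }y\in Y_0.$$
If $Y_0$ is not mentioned, it is $Y$.

Let $\gamma\ge0$. Points $x_1,\dots,x_m$ are *$\gamma$-shattered* if there are levels $a,b$ with $b-a>\gamma$ such that, for each $I\subset\{1,\dots,m\}$, some $y$ satisfies
$$f(x_i,y)\le a\quad(i\in I),\qquad f(x_i,y)\ge b\quad(i\notin I).$$
The supremum of such $m$ is the *Vapnik dimension* $d_\gamma=d_\gamma(f)$ at scale $\gamma$. Up to normalization, it is the $V_\gamma$-dimension of Ref. 14. It is nonincreasing in $\gamma$, and $d_0$ is the largest Vapnik–Chervonenkis (VC) dimension of the family of level sets at a common level. We write $d^*_\gamma:=d_\gamma(f^*)$.

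We use two standard facts (Ref. 15, Chapter 10). A set system of VC dimension at most $d$ has at most $\sum_{i\le d}\binom mi\le(m+1)^d$ traces on $m$ points; this is the Sauer–Shelah lemma. Its dual system has VC dimension less than $2^{d+1}$.

For $\gamma=0$, the first lemma is a form of the net theorem of Haussler and Welzl (Ref. 16). We give a proof that needs no information on payoffs between the two levels.

**Lemma 2.1.** Let $d:=d_\gamma<\infty$ and $r:=8d+1$. If a lottery $\nu$ secures $c$ with even odds against a nonempty set $Y_0$, then there are $x_1,\dots,x_r\in X$ such that $\max_if(x_i,y)\ge c-\gamma$ for each $y\in Y_0$.

**Proof.** Suppose not. Then, for any $r$ or fewer points of $X$, some $y\in Y_0$ makes all their payoffs less than $c-\gamma$. Draw $z_1,\dots,z_r$ independently from $\nu$. Call $I\subset\{1,\dots,r\}$ *realized* if some $y\in Y_0$ satisfies
$$f(z_i,y)<c-\gamma\quad(i\in I),\qquad f(z_i,y)\ge c\quad(i\notin I).$$
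Given $(z_i)_{i\in I}$, choose $y$ satisfying the first group of inequalities. The second group then holds with probability at least $2^{|I|-r}$. Summing over $I$, we see that some outcome has at least $(3/2)^r$ realized sets.

The realized sets form a system of VC dimension at most $d$. Hence,
$$(3/2)^r\le\sum_{i\le d}\binom ri\le6^d(7/6)^r.$$
This is impossible, since $(9/7)^8>6$. □

The second lemma is used for the lower bound. Its idea, moving along an alternating cycle one edge at a time, is familiar from the reconfiguration of matchings (Ref. 17).

**Lemma 2.2.** In a finite acyclic digraph with some vertices marked as terminal, call a vertex set *$k$-narrow* if it is a union of at most $k$ directed paths ending at terminal vertices. Any two $k$-narrow sets $U,U'$ are joined by a sequence of $(k+2)$-narrow sets, each containing $U\cap U'$, in which consecutive sets are nested.

**Proof.** We may assume that $U,U'$ are nonempty, that their union is the whole vertex set, and, by repeating paths, that each is given by exactly $k$ paths. Split each vertex $u$ into an edge $u^-u^+$. Add a source $s$ with edges to all $u^-$, and a sink $t$ with edges from all terminal $u^+$. This network is acyclic, and $t$ can be reached from each node. The two families of paths define integer flows $\varphi,\varphi'$ of value $k$.

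Take $|\varphi'(e)-\varphi(e)|$ copies of each edge $e$, reversed if $\varphi'(e)<\varphi(e)$. In this multigraph, each indegree equals the corresponding outdegree, so the edges split into closed trails. Traverse the trails in turn, at each step changing the flow on the current edge by one unit toward $\varphi'$. We obtain integer functions
$$\varphi=\psi_0,\psi_1,\dots,\psi_m=\varphi',$$
all at least $\min\{\varphi,\varphi'\}$, with consecutive ones differing on one edge.

The net outflow of $\psi_i$ is that of $\varphi$, plus one unit at the start of the current trail, minus one unit at the current node. Let $\tau_i$ be the unit flow along a directed path from the current node to $t$, with $\tau_0=\tau_m=0$. The net outflows of $\psi_i+\tau_i$ at nodes other than $t$ are nonnegative and sum to at most $k+1$. By acyclicity, $\psi_i+\tau_i$ is a sum of at most $k+1$ paths ending at $t$. Thus,
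$$W_i:=\{u:(\psi_i+\tau_i)(u^-u^+)>0\}$$
is $(k+1)$-narrow and contains $U\cap U'$.

One of $\psi_i,\psi_{i+1}$ dominates the other. So $W_i\cup W_{i+1}$ arises from $W_i$ or from $W_{i+1}$ by adding at most one path. The sequence $W_0,\ W_0\cup W_1,\ W_1,\dots,W_m$ is as required. □

## 3. Main Results

Put
$$\Lambda(\alpha,\beta,d):=\alpha\lceil\log_2(8d+1)\rceil+8\beta d.$$

**Theorem 3.1.** Let $X,Y$ be nonempty topological spaces, and let $\alpha,\beta,\gamma\ge0$. Suppose that $f:X\times Y\to\mathbb R$ has $d_\gamma<\infty$ and satisfies the following conditions:

(A1) every function $f(x,\cdot)$ is lower semicontinuous;

(A2) every function $f(\cdot,y)$ is upper semicontinuous;

(A3) any $x_1,x_2\in X$ lie in a connected set $C\subset X$ such that
$$f(x,y)\ge\min\{f(x_1,y),f(x_2,y)\}-\alpha,\qquad x\in C,\ y\in Y;$$

(A4) any $y_1,y_2\in Y$ lie in a connected set $D\subset Y$ such that
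$$f(x,y)\le\max\{f(x,y_1),f(x,y_2)\}+\beta,\qquad x\in X,\ y\in D.$$

Then, the following statements hold.

(i) If some lottery on $X$ secures $c$ with even odds, then
$$\underline v\ge c-\gamma-\Lambda(\alpha,\beta,d_\gamma).\tag{1}$$

(ii) If $X$ is compact and $d^*_\gamma<\infty$, then
$$\bar v\le\underline v+2\gamma+\Lambda(\alpha,\beta,d_\gamma)+\Lambda(\beta,\alpha,d_\gamma^*).\tag{2}$$

**Proof.** We first show that, for any $x_1,\dots,x_r\in X$,
$$\inf_y\max_if(x_i,y)\le\underline v+\alpha\lceil\log_2r\rceil+(r-1)\beta.\tag{3}$$
Call a finite list of pairs $(x_i,c_i)\in X\times\mathbb R$ *covering* if each $y$ satisfies $f(x_i,y)>c_i$ for some $i$. Take a covering list with at least two entries. Fix $\beta'>\beta$, put $c_0:=\min\{c_1,c_2\}$, and let $C$ be given by (A3) for $x_1,x_2$. We claim that the first two entries can be merged: for some $x\in C$, the list
$$(x,\ c_0-\alpha-\beta'),\qquad(x_i,\ c_i-\beta'),\quad i\ge3,$$
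is covering.

Suppose not. Then, for each $x\in C$, the set
$$L(x):=\{y:f(x,y)<c_0-\alpha-\beta,\ \ f(x_i,y)\le c_i-\beta\text{ for }i\ge3\}$$
is nonempty. The sets
$$Z_k:=\{y:f(x_k,y)\le c_0,\ \ f(x_i,y)\le c_i\text{ for }i\ge3\},\qquad k=1,2,$$
are closed by (A1). They are disjoint because the original list is covering.

By (A4), any two points of $L(x)$ lie in a connected set $D$ on which $f(x,\cdot)\le c_0-\alpha$ and $f(x_i,\cdot)\le c_i$ for $i\ge3$. By (A3), $D\subset Z_1\cup Z_2$. Hence, $L(x)$ lies in exactly one of the two sets, say $Z_{k(x)}$. By (A2), a point of $L(x)$ also belongs to $L(x')$ for $x'\in C$ near $x$. So $k(\cdot)$ is locally constant on the connected set $C$. But $k(x_1)=1$ and $k(x_2)=2$. This contradiction proves the claim.

Now start with all $c_i$ equal to a real number $c$ below the left side of (3). Perform $r-1$ mergers along a binary tree of height $\lceil\log_2r\rceil$. After $t$ mergers, an entry whose subtree has height $h$ carries the level $c-t\beta'-h\alpha$. The final entry gives
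$$\underline v\ge c-(r-1)\beta'-\alpha\lceil\log_2r\rceil,$$
and (3) follows. Lemma 2.1 and (3) give (i).

Suppose that (ii) fails, and choose a real number $c$ with
$$\underline v+\gamma+\Lambda(\alpha,\beta,d_\gamma)<c<\bar v-\gamma-\Lambda(\beta,\alpha,d^*_\gamma).$$
Let $r:=8d_\gamma+1$. By (3), each $(x_1,\dots,x_r)$ admits a point $y$ with $\max_if(x_i,y)<c-\gamma$. For fixed $y$, this condition defines an open subset of $X^r$. By compactness, $y$ can always be taken from one finite set $Y_0$. By Lemma 2.1, no lottery secures $c$ with even odds against $Y_0$.

The indicator of $\{f\ge c\}$ on $X\times Y_0$ has finitely many distinct rows, and its value as a matrix game is therefore less than $1/2$. By von Neumann's theorem, there is a lottery $\mu$ on $Y_0$ with
$$\mu\{y:f(x,y)<c\}\ge1/2,\qquad\text{for all }x\in X.$$
Thus, $\mu$ secures $-c$ with even odds in the game $f^*$. That game satisfies (A1)–(A4) with $\alpha$ and $\beta$ exchanged. Applying (i) to it gives $\bar v\le c+\gamma+\Lambda(\beta,\alpha,d^*_\gamma)$, a contradiction. □

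**Remark 3.1.** The merger is a quantitative version of the classical connectedness step (Refs. 3–8 and 18). If $\alpha=\beta=0$ and $X$ is compact, then (3) for $f^*$ and a finite subcover give $\underline v=\bar v$ without any assumption on dimension. This is the known theorem for interval spaces, which contains Sion's theorem. With positive barriers, the same argument pays for every member of the subcover. The point of (2) is that the size of the subcover disappears. Von Neumann's theorem was combined with nets in a similar way for dominating sets in tournaments (Ref. 19).

Since $\lceil\log_2(8d+1)\rceil\le4d$, we have $\Lambda(\varepsilon,\varepsilon,d)\le12\varepsilon d$. On compact spaces, the outer extrema in $\underline v$ and $\bar v$ are attained. This gives the following saddle-point theorem.

**Corollary 3.1.** Let $X,Y$ be compact, and let (A1)–(A4) hold with $\alpha=\beta=\varepsilon$. If $d_\gamma$ and $d_\gamma^*$ are finite, then $f$ has a $\delta$-saddle point with
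$$\delta=2\gamma+12\varepsilon(d_\gamma+d_\gamma^*).$$

In (3), each merger costs $\beta$. One might hope to carry out many mergers at once and pay only $\beta\log r$. The next theorem rules out any such improvement. In it, a finite graph is regarded as a compact one-dimensional polyhedron.

**Theorem 3.2.** There is an absolute constant $K$ with the following property. For all positive integers $p,q$, there are two games, each with finite connected graphs as strategy spaces and a continuous payoff with values in $[0,1]$, such that:

(B1) both games satisfy (A3) and (A4) with $\alpha=1/p$ and $\beta=1/q$;

(B2) in both games, $\underline v=0$, $\bar v=1$, and some lottery secures $1$ with even odds;

(B3) in the first game, $d_0\le Kpq\log(2pq)$ and $d_0^*\le K\log(2pq)$;

(B4) in the second game, $d_{1/2}\le2q+1$.

**Proof.** The maximizer will hide in a graph, and the minimizer will occupy a few chains of small balls in it. Lemma 2.2 lets the minimizer pass between two such positions with only two extra chains.

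*Step 1. Reduction to matrices.* Let $F$ be a finite matrix with entries in $[0,1]$. Order its rows and its columns entrywise. A *zigzag* is a sequence of rows, or of columns, in which consecutive members are comparable. Suppose that:

(M1) any two rows are joined by a zigzag whose members are at least the entrywise minimum of the two, less $\alpha$;

(M2) any two columns are joined by a zigzag whose members are at most the entrywise maximum of the two, plus $\beta$.

Let $X$ have the rows as vertices, with an edge $[0,1]$ running from $i^-$ to $i^+$ for each comparable pair $i^-\le i^+$. Define $Y$ from the columns in the same way. If $x$ is the point $s$ of the edge $i^-i^+$ and $y$ is the point $t$ of the edge $j^-j^+$, put
$$f(x,y):=\max\{F(i^-,j^-),\ s\wedge F(i^+,j^-),\ t\wedge F(i^-,j^+),\ s\wedge t\wedge F(i^+,j^+)\},$$
where $\wedge$ denotes the minimum.

For $c\in(0,1]$, let $x(c):=i^+$ if $s\ge c$, and $x(c):=i^-$ otherwise. Define $y(c)$ likewise. Both are nonincreasing in $c$, and
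$$f(x,y)\ge c\iff F(x(c),y(c))\ge c.\tag{4}$$
So the definitions agree at vertices, and $f$ is a continuous extension of $F$ that is nondecreasing along each edge.

Suppose that rows satisfy $k\ge\min\{i,i'\}-\alpha$, and that $f(i,y),f(i',y)\ge c>\alpha$. Then
$$F(k,y(c-\alpha))\ge F(k,y(c))\ge c-\alpha,$$
so $f(k,y)\ge c-\alpha$. To join two points of $X$, move each to the upper end of its edge and follow the zigzag of (M1). This proves (A3). In the same way, (A4) follows from (M2) by moving to the lower ends.

Next, let $0\le a<b\le1$. By (4) and monotonicity, $f(x,y)\ge b$ implies $F(x(b),y(b))\ge b$, while $f(x,y)\le a$ implies $F(x(b),y(b))\le a$. Thus, $d_\gamma$ and $d_\gamma^*$ are no larger for $f$ than for $F$. Finally, (B2) holds for $f$ if each row of $F$ contains a zero and some lottery secures $1$ with even odds in $F$. It therefore suffices to construct matrices.

*Step 2. An auxiliary graph.* Put
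$$n:=(2q+1)(p+1),\qquad N:=3^{p+1}n,$$
$$\rho_0:=0,\qquad\rho_{\ell+1}:=4^n(\rho_\ell+1),\qquad\rho:=\rho_q.$$
Fix an odd integer $M>20(p+1)(\rho+1)$.

Let $G_0$ be a set $R$ of $2(4^q+1)N$ isolated vertices, called *roots*, of depth $0$. Obtain $G_j$ from $G_{j-1}$ by joining every two distinct vertices of $G_{j-1}$ by a new path with $M$ edges. Such a path is an *arc*, and its inner vertices have depth $j$. Let $G:=G_p$. For an inner vertex $v$ of an arc, let $\pi(v)$ be the end that is nearer to $v$ along the arc.

A cycle contains a whole arc, and so does a simple path having a vertex deeper than both its endpoints. Indeed, if $j$ is the largest depth that occurs, then the cycle or path lies in $G_j$, where vertices of depth $j$ have degree two. In particular, $G$ has girth at least $M$, and distinct roots are at distance at least $M$.

Balls are sets of vertices in the graph metric, with integer radius. A ball is *small* if its radius is less than $M/4$; it then contains at most one root. We need the following property.

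(G) Let $Q$ be a small ball, and let $v\in Q$ be an inner vertex of an arc $A$, with $\pi(v)\notin Q$. Then every $w\in Q$ that is no deeper than $v$ is an inner vertex of $A$.

To see this, join $v$ to $w$ by a simple path in $Q$ of length less than $M/2$. The path has no vertex deeper than $v$, so it can leave the interior of $A$ only through an end. It cannot reach the far end, and it avoids $\pi(v)$.

For disjoint small balls, write $Q\to Q'$ if $\pi(v)\in Q'$ for some $v\in Q$. By (G), the least depth in $Q'$ is then smaller than the least depth in $Q$. In particular, no arrow leaves a ball containing a root.

*Step 3. Positions of the minimizer.* A *chain* is a sequence $Q_1\to\dots\to Q_s$ of pairwise disjoint balls of radius at most $\rho$ such that $Q_s$ contains a root. Necessarily, $s\le p+1$.

For $0\le\ell\le q$, consider families of pairwise disjoint balls of radius at most $\rho_\ell$ that are unions of at most $2\ell+1$ chains. Different chains may share balls, and the family may be empty. The union of such a family is a *set of rank $\ell$*. It also has every larger rank up to $q$. Below, $e$ denotes a vertex or an edge of $G$, regarded as a set of one or two vertices.

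(P1) A set of rank $\ell$ is a union of at most $n$ balls and contains at most $2\ell+1$ roots. Every vertex lies in a set of rank $0$.

(P2) If a set of rank $\ell$ contains a vertex of an arc, then it contains an end of that arc.

(P3) Any two sets $B,B'$ of rank $\ell<q$ are joined by a sequence of sets of rank $\ell+1$ in which consecutive sets are nested, and whose members meet every $e$ that meets both $B$ and $B'$.

Property (P1) is immediate; for its last part, use the chain $\{v\}\to\{\pi(v)\}\to\cdots$.

For (P2), let $v$ be an inner vertex of an arc $A$, lying in a ball $Q$ of the family. We may assume that $\pi(v)\notin Q$. By (G), $Q$ contains no root, so it has a successor $Q'$ in a chain. Thus, $\pi(v')\in Q'$ for some $v'\in Q$. Applying (G) to $v$ and to $v'$ shows that $v'$ is an inner vertex of $A$. So $\pi(v')$ is an end of $A$.

For (P3), increase by one the radii of the at most $2n$ balls of the two families. As long as two current balls meet, replace them by the ball centered at a common vertex with twice the larger radius. We end with a disjoint family $\mathcal P$ of balls of radius at most $\rho_{\ell+1}$. Each original ball $Q$, together with its neighbors, lies in a unique $P(Q)\in\mathcal P$.

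If $Q\to Q'$, then $P(Q)=P(Q')$ or $P(Q)\to P(Q')$. Mark the balls of $\mathcal P$ that contain roots as terminal. The images $U,U'$ of the two families are then $(2\ell+1)$-narrow in the acyclic digraph $(\mathcal P,\to)$. Any $e$ meeting both $B$ and $B'$ lies in a ball belonging to $U\cap U'$. Apply Lemma 2.2, take the union of the balls in each member of the resulting sequence, and place $B$ and $B'$ at its ends. This proves (P3).

*Step 4. The first matrix.* The rows are the pairs $(e,j)$, with $0\le j\le p$ and $e$ a vertex or an edge of $G_j$. The columns are the pairs $(B,\ell)$, with $0\le\ell\le q$ and $B$ of rank $\ell$. Put
$$F((e,j),(B,\ell)):=\begin{cases}\min\{1-j/p,\ \ell/q\},&e\cap B\ne\varnothing,\\ 1-j/p,&e\cap B=\varnothing.\end{cases}$$
By (P1), each row contains a zero, and the uniform lottery on the rows $(\{u\},0)$, $u\in R$, secures $1$ with even odds.

To check (M1), take rows $(e,j),(e',j')$, and let $J:=\max\{j,j'\}$. If $J=p$, one row is zero, so the two are comparable. Otherwise, choose $v\in e$ and $v'\in e'$. Pass from $(e,j)$ to $(\{v\},j)$ and then to $(\{v\},J+1)$. If $v\ne v'$, continue through the successive edges and vertices of the arc of depth $J+1$ from $v$ to $v'$, keeping the index $J+1$. Finish with $(\{v'\},j')$ and $(e',j')$.

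This is a zigzag. By (P2), if $B$ meets one of its members, then $B$ meets $e$ or $e'$. As the index never exceeds $J+1$, (M1) holds with $\alpha=1/p$.

To check (M2), take columns $(B,\ell),(B',\ell')$, and let $L:=\max\{\ell,\ell'\}$. If $L<q$, raise the index to $L+1$, follow the sequence of (P3), and lower the index to $\ell'$. If $e$ meets both $B$ and $B'$, the entries along the way are at most $\min\{1-j/p,(L+1)/q\}$. If it does not, one of the two given entries is $1-j/p$, the largest in its row. If $L=q$, use instead the sequence $B,\varnothing,B'$ with index $q$; these columns all equal the larger given column. Thus, (M2) holds with $\beta=1/q$.

*Step 5. Proof of (B3).* Let each ball of radius at most $\rho$ define the set of all $e$ that meet it. We claim that this set system has VC dimension at most $2$.

Represent $e$ by its midpoint in the metric graph. It meets a ball of radius $\sigma$ exactly when that midpoint is within $\sigma+1/2$ of the center. Suppose that three sets $e$ meet one ball. Then every ball meeting one of them lies within $3\rho+2<M/4$ of the center of the first. By the girth bound, this region is an isometrically embedded tree. In a tree, choose among three points one that is nearest to their median. Every ball containing the other two contains it as well. This proves the claim.

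Suppose that $m$ rows $(e_i,j_i)$ are $0$-shattered with levels $a<b$. Then $1-j_i/p\ge b$ for all $i$. So a column $(B,\ell)$ realizing a nonempty set $I$ has $\ell/q\le a$ and
$$I=\{i:e_i\cap B\ne\varnothing\}.$$
By (P1) and the Sauer–Shelah lemma, $2^m-1\le(m+1)^{2n}$. Hence, $m=O(n\log n)$.

Suppose that $m\ge2$ columns $(B_i,\ell_i)$ are $0$-shattered, with levels $a<b$ for $F$. A row that is at least $b$ in one of these columns has $1-j/p\ge b$. It follows that all $\ell_i/q\le a$, and that each proper subset of the indices has the form $\{i:e\cap B_i\neq\varnothing\}$. At most $mn$ balls are involved, and the dual system has VC dimension at most $7$. So $2^m-1\le(mn+1)^7$, and $m=O(\log n)$. Since $n\le6pq$, (B3) follows.

*Step 6. The second matrix.* Let $R(e)$ be the set of roots that end a chain whose first ball meets $e$. It is nonempty and increases with $e$, and $R(\{u\})=\{u\}$ for a root $u$. Applying (P2) to a single chain gives
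$$R(e)\subset R(\{v\})\cup R(\{v'\}),\qquad\text{if $e$ lies on an arc with ends }v,v'.\tag{5}$$

For a set $B$ of rank $q$, let $S(B)$ be the union of the sets $R(e)$ over all $e$ meeting $B$. We claim that $|S(B)|\le N$.

Fix one ball of $B$. The chains that it contributes start inside a fixed ball of radius $3\rho+1$. Suppose that a member of a chain lies in a small ball $W$ of radius $\sigma$. By (G), the next member meets $W$ or contains one of two vertices determined by $W$. So it lies in one of three balls of radius $\sigma+2\rho$ determined by $W$. By induction, the $i$th members lie in $3^{i-1}$ fixed balls, which are small for $i\le p+1$ by the choice of $M$. Each contains at most one root, and the claim follows.

Keep the rows of $F$. The new columns are the triples $(B,\ell,w)$, where $(B,\ell)$ is a column of $F$ and
$$w:R\to\{0,\dots,q,\infty\},\qquad\sum_{u\in R}4^{-w(u)}\le N.$$
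Let $w_B$ equal $0$ on $S(B)$ and $w$ elsewhere. Put
$$H((e,j),(B,\ell,w)):=\frac12+\frac1q\min_{u\in R(e)}w_B(u),\qquad F':=\min\{F,H\}.$$
Weights above $q$ will be read as $\infty$, which does not affect $F'$.

Each row still contains a zero. The function $w_B$ is finite on at most $(4^q+1)N=|R|/2$ roots, including those in $B$. So the same lottery secures $1$ with even odds. The row zigzags of Step 4 remain zigzags, and by (5) they give (M1) for $F'$.

For (M2), take $y=(B,\ell,w)$ and $y'=(B',\ell',w')$. The weights
$$w_B+1,\qquad w'_{B'}+1,\qquad w'':=\min\{w_B,w'_{B'}\}+1$$
are admissible, since the corresponding sums are at most $N/2$, $N/2$, and $N$. Change $w$ first to $w_B+1$ and then to $w''$. Each change is to a comparable column, which exceeds $y$ by at most $1/q$. Do the same at $y'$, and join the results by the zigzag of Step 4, keeping the weight $w''$. Along it,
$$F'\le\min\big\{\max\{F(\cdot,y),F(\cdot,y')\},\ H(\cdot,y),\ H(\cdot,y')\big\}+1/q,$$
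which is at most $\max\{F'(\cdot,y),F'(\cdot,y')\}+1/q$. This proves (M2).

Finally, suppose that $m\ge1$ rows $(e_i,j_i)$ are $(1/2)$-shattered in $F'$. The levels satisfy $a<1/2<b$, and $1-j_i/p\ge b$ for all $i$. An entry at most $a$ forces $e_i$ to meet $B$. An entry at least $b$ forces $R(e_i)\cap S(B)=\varnothing$. Taking $I$ to be each singleton in turn, we see that the sets $R(e_i)$ are pairwise disjoint.

Taking $I$ to be all indices, we obtain one set $B$ meeting every $e_i$. Following the chains of $B$, we find a root of $B$ in each $R(e_i)$. By (P1), $m\le2q+1$. This proves (B4). □

**Remark 3.2.** Theorem 3.2 has three consequences for the bounds.

(a) Suppose that (1) held with $\Lambda$ replaced by $\alpha g(d)+\beta h(d)$, for nondecreasing real functions $g,h$. Take the second game with $c=1$ and $\gamma=1/2$, and let $p\to\infty$. We get $h(2q+1)\ge q/2$. So the factor $8d$ is optimal up to a constant, whatever $g$ is.

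(b) In the first game, take $p=\lceil K_1\log q\rceil$, with $K_1$ a large constant. For large $q$, the error terms of (2) at $\gamma=0$, other than $8\beta d_0$, sum to at most $1/2$. Also, $d_0=O(q\log^2q)$. So the factor $8d_0$ in (2) cannot be replaced by a nondecreasing function that is $o(d_0/\log^2d_0)$.

(c) With $p=q=1/\varepsilon$, the first game has gap $1$ and $d_0+d_0^*=O(q^2\log q)$. So a general bound $\varepsilon h(d_0+d_0^*)$, with $h$ nondecreasing, requires $h(d)$ to be at least of order $\sqrt{d/\log d}$.

**Remark 3.3.** Refs. 3–10 use exact connectedness conditions and give no estimate when they fail. The closest quantitative results that we know rely on linear structure. They include the stability of convexity (Ref. 13), bounds for approximately convex sets in normed spaces (Ref. 20), and the approximate minimax theorem for neural networks in Ref. 21, where the payoff is concave-convex in the underlying models. In Theorem 3.1, there is no such structure, and the connecting sets need not vary continuously with their endpoints.

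We close with a class of games whose covering numbers need not be uniformly bounded. A real Banach space $E$ has *nontrivial type* if there are $\tau>1$ and $T$ such that
$$\mathbb E\Big\|\sum\sigma_iz_i\Big\|\le T\Big(\sum\|z_i\|^\tau\Big)^{1/\tau}$$
for all finite sequences in $E$, where the $\sigma_i$ are independent random signs. This property passes to $E^*$. If it fails, then for each $m$ there are unit vectors $z_1,\dots,z_m$ with $\|\sum t_iz_i\|\ge\frac12\sum|t_i|$ for all scalars $t_i$. Both facts are in Ref. 22, Chapter 13. Type plays a related role for approximately convex sets in Ref. 20.

**Corollary 3.2.** Fix a real Banach space $E$ and $k\ge1$. For $\varepsilon>0$, let $\Gamma(\varepsilon)$ be the supremum of $\bar v-\underline v$ over all games such that:

(C1) $X$ is compact, and (A1)–(A4) hold with $\alpha=\beta=\varepsilon$;

(C2) $f(x,y)=\Psi(\langle b_1(y),a_1(x)\rangle,\dots,\langle b_k(y),a_k(x)\rangle)$, where $a_l$ and $b_l$ map into the unit balls of $E$ and $E^*$, and $\Psi:\mathbb R^k\to\mathbb R$ is $1$-Lipschitz for the Euclidean norm.

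Then $\Gamma(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $E$ has nontrivial type. If $E$ is a Hilbert space, then
$$\Gamma(\varepsilon)\le18(k^2\varepsilon)^{1/3}.$$

**Proof.** Maurer's contraction inequality (Ref. 23) says that, for maps $h_i=(h_{i1},\dots,h_{ik})$ on a finite set and a $1$-Lipschitz $\Psi$,
$$\mathbb E\max_y\sum_i\sigma_i\Psi(h_i(y))\le\sqrt2\,\mathbb E\max_y\sum_{i,l}\sigma_{il}h_{il}(y).$$
Let $E$ have nontrivial type, and let $x_1,\dots,x_m$ be $\gamma$-shattered. Maximizing over the $2^m$ witnesses, we get
$$\frac{m\gamma}2\le\mathbb E\max_y\sum_i\sigma_if(x_i,y)\le\sqrt2\sum_l\mathbb E\Big\|\sum_i\sigma_ia_l(x_i)\Big\|\le\sqrt2\,kTm^{1/\tau}.$$
So, for each $\gamma>0$, $d_\gamma$ is bounded uniformly over the class. The same argument in $E^*$ bounds $d_\gamma^*$. By (2), $\limsup_{\varepsilon\to0}\Gamma(\varepsilon)\le2\gamma$ for every $\gamma>0$.

In a Hilbert space, $\tau=2$ and $T=1$, so both dimensions are at most $8k^2/\gamma^2$. Then
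$$\Gamma(\varepsilon)\le2\gamma+192k^2\varepsilon/\gamma^2,$$
and we take $\gamma=6(k^2\varepsilon)^{1/3}$.

Now suppose that $E$ does not have nontrivial type. Take a game $f$ from Theorem 3.2 with $p=q$. By uniform continuity, there are points $x_1,\dots,x_m$ and a partition of unity $\phi_1,\dots,\phi_m$ on $X$ such that
$$g(x,y):=\sum_i\phi_i(x)f(x_i,y)$$
is uniformly within $1/q$ of $f$. With $z_1,\dots,z_m$ as above, put $a_1(x):=\sum_i\phi_i(x)z_i$. By the Hahn–Banach theorem, there is $b_1(y)$ in the unit ball of $E^*$ with $\langle b_1(y),z_i\rangle=f(x_i,y)/2$ for all $i$.

Thus, $g/2$ satisfies (C2), with $\Psi$ the first coordinate. It satisfies (C1) with $\varepsilon=3/(2q)$, and its gap is at least $1/2-1/q$. Hence, $\Gamma(\varepsilon)$ does not tend to zero. □

## 4. Conclusions

For a payoff with the usual semicontinuity and one compact strategy space, the duality gap is bounded in terms of the two barriers and the two Vapnik dimensions. Conversely, a game of small dimension with a large gap must contain two strategies of one player that cannot be joined without crossing a high barrier.

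The linear factor in the purification bound (1) is optimal up to a constant, and the one in the gap bound (2) is optimal up to a squared logarithm. One case is not settled here. For equal barriers $\varepsilon$ and scale $\gamma=0$, the worst gap in dimension $d$ lies between the orders $\varepsilon\sqrt{d/\log d}$ and $\varepsilon d$, and we do not know its exact order.
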